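\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\hW}{\widehat{W}}
\newcommand{\oW}{\overline{W}}

\begin{document}
\begin{center}\Large\bf
Error Terms in the Approximation of Optimal Networks by Point Allocations
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wolansky obtained the cost of an optimal network between two finitely
supported measures as a limit of Wasserstein problems with $n$ auxiliary
atoms. We determine the error in this limit. For finitely supported data,
replacing $n$ by $n+\kappa$, with an explicit constant $\kappa$, leaves an
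error of order $n^{-2}$, which cannot be improved. For arbitrary data the
limit persists and comes with a sharp inequality for each $n$. For diffuse
data of dimension $s\in(1,q/(q-1))$, where $q$ is the Wasserstein exponent,
the error has the exact order $n^{-1+sq/(s+q)}$.
\end{abstract}

\section{Introduction}
In the transport problem of Monge and Kantorovich each particle pays for its
own displacement. In the network problem of Gilbert [G] and Xia [X],
particles which travel together share the cost, and the optimal routes
branch. A general reference for the second problem is [BCM]. Our subject is
the accuracy with which it is approximated by problems of the first kind.

Throughout the paper $q>1$ is fixed and $p:=q/(q-1)$. We denote by
$\lambda^\pm$ two finite positive Borel measures on $\R^k$ of the same
positive mass, and put $\lambda:=\lambda^+-\lambda^-$.

\begin{definition}\label{net}
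Let $\nu$ be a finitely supported signed measure of total mass zero. Its
atoms are the \emph{terminals}. The positive ones are \emph{sources} and the
negative ones are \emph{sinks}.
\begin{enumerate}
\item A \emph{network} for $\nu$ is a finite directed graph $G$ with a flux
$m_e>0$ on each edge. Its vertices are the terminals and some further
\emph{free} vertices, placed in $\R^k$. The divergence (outflow minus inflow)
is $\nu(\{x\})$ at a terminal $x$ and zero at a free vertex. An edge $e$ is
drawn as a segment, with vector $\vec e$ and length $|e|$.
\item The cost of $G$ and the optimal cost are
\[ L(G):=\sum_e m_e^{1/q}|e|,\qquad \hW(\nu):=\inf_G L(G). \]
\item An \emph{optimal forest} is a minimizer with no isolated vertex, no edge
of length zero and no cycle (orientations being disregarded).
\item For general $\lambda^\pm$ we put, following [X],
\[ \hW(\lambda^+,\lambda^-):=\inf\ \liminf_{i\to\infty}\hW(\nu_i^+-\nu_i^-), \]
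the infimum being over finitely supported positive measures $\nu_i^\pm$ of
equal mass which converge narrowly to $\lambda^\pm$.
\end{enumerate}
\end{definition}
We allow vertices to coincide and edges to overlap. This does not change the
infimum, because $m^{1/q}$ is subadditive. Superposing and reversing networks
shows that $\hW(\nu+\nu')\le\hW(\nu)+\hW(\nu')$ and $\hW(-\nu)=\hW(\nu)$.

Let $W_q$ be the Wasserstein distance: $W_q^q$ is the infimum of
$\int|x-y|^q\,d\pi$ over the couplings $\pi$ of two given measures. The
\emph{point allocation problem} is
\[ \oW_n(\lambda^+,\lambda^-):=\inf_\mu W_q(\mu+\lambda^+,\mu+\lambda^-), \]
where $\mu$ runs over the positive measures supported on at most $n$ points.
We omit the arguments of $\oW_n$ and $\hW$ when they are
$(\lambda^+,\lambda^-)$. Wolansky showed in [W2] that a constraint on the mass
of $\mu$ leads in the limit to $W_1$. For the constraint on the number of
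atoms he proved the following [W1, Thm 2.1].

\begin{theorem}[Wolansky]\label{old}
If $\lambda^\pm$ are finitely supported, then $n^{1/p}\,\oW_n\to\hW(\lambda)$
as $n\to\infty$.
\end{theorem}

For $N$ sources and $N$ sinks, the proof in [W1] rests on the bound
$\hW(\lambda)\le(n+2N^3)^{1/p}\,\oW_n$ and on a subdivision of the edges of
an optimal network. It does not identify the error, and it is not uniform in
$N$. The purpose of this paper is to find the error, both in the setting of
Theorem~\ref{old} and for diffuse measures.

Some related problems have been studied since. Brazil, Ras and Thomas [BRT]
describe the minimizers of a closely related planar problem, with $q=2$, one
sink and a bounded number of auxiliary points. In [W3] each particle visits
exactly one auxiliary point. Pegon and Petrache [PP] find the asymptotics of
the best approximation of a density by atoms when the distance is $\hW$
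itself. To our knowledge, the error in Theorem~\ref{old} has not been
determined before.

\section{Main results}
The first result removes all assumptions from Theorem~\ref{old} and adds an
inequality for each $n$.

\begin{theorem}\label{th1}
For any $\lambda^\pm$ and any $n\ge0$,
\begin{equation}\label{univ}
(n+1)^{1/p}\,\oW_n\le\hW .
\end{equation}
Moreover, $n^{1/p}\,\oW_n\to\hW$, whether $\hW$ is finite or not. If
$\lambda^\pm$ are finitely supported, with $T$ atoms altogether, then
$\hW=\hW(\lambda)\le(n+T-1)^{1/p}\,\oW_n$.
\end{theorem}

In particular, for two Dirac masses (\ref{univ}) is an equality for every
$n$. The case $n=0$ of (\ref{univ}) is the known inequality $W_q\le\hW$; see
the appendix of [BBS] and the references there.

For finitely supported data, Theorem~\ref{th1} suggests that $n$ should be
shifted by a number between $1$ and $T-1$. We now define this number.

\begin{definition}\label{kap}
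Let $\lambda$ have $T$ terminals, and let $G$ be an optimal forest with
$\chi(G)$ connected components. Let $B$ be a set of edges incident to a
terminal $x$. Denote by $f(B)$ the net outflow from $x$ through $B$ if $x$ is
a source, and the net inflow if $x$ is a sink. If $f(B)>0$, put
\[ R(B):=\sum_{e\in B}m_e^{1/q}u_{x,e},\qquad
   \rho(B):=\frac{|R(B)|}{f(B)^{1/q}}, \]
where $u_{x,e}$ is the unit vector pointing from $x$ along $e$. A partition
$\mathcal P_x$ of the edges at $x$ is \emph{admissible} if $f(B)>0$ for each
block $B$. (The partition with one block is admissible.) Set
\begin{equation}\label{kappa}
\kappa(G):=T-\chi(G)-\sum_{x}\ \min_{\mathcal P_x}
\sum_{B\in\mathcal P_x}\bigl(1-\rho(B)^p\bigr),
\qquad \kappa:=\sup_G\kappa(G).
\end{equation}
Here $x$ runs over the terminals, $\mathcal P_x$ over the admissible
partitions and $G$ over the optimal forests.
\end{definition}

\begin{theorem}\label{th2}
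Let $\lambda^\pm$ have disjoint finite supports. Then the supremum in
(\ref{kappa}) is attained, $1\le\kappa\le T-1$, and there is $C=C(\lambda,q)$
such that for all large $n$
\begin{equation}\label{second}
\hW\le(n+\kappa)^{1/p}\,\oW_n\le\hW+Cn^{-2}.
\end{equation}
In particular,
\[ n^{1/p}\,\oW_n=\hW\Bigl(1-\frac{\kappa}{pn}\Bigr)+O(n^{-2}). \]
\end{theorem}

The convergence of the minimizers to optimal networks is the subject of
[W1, Thm 2.2]. When there are several optimal networks, $\kappa$ restricts
which of them can occur.

\begin{corollary}\label{select}
In the setting of Theorem~\ref{th2}, let $G_n$ be a reduced optimal relay
forest\footnote{See Definition~\ref{relay} and Lemma~\ref{holder}.} for
$\oW_n$. Every subsequence has a further subsequence along which the weighted
graph is fixed and the vertices converge. After contraction of its edges of
length zero, any such limit is an optimal forest $G$ with $\kappa(G)=\kappa$.
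\end{corollary}

\begin{remark}
We always have $\rho(B)\le1$. Indeed, move the common end of the edges of $B$
by $\varepsilon$ in the direction of $R(B)$ and join it to $x$ by a new edge.
This changes the cost by $\varepsilon(f(B)^{1/q}-|R(B)|)+O(\varepsilon^2)$.
Also, $\rho(B)=1$ for a single edge. Hence $\kappa(G)=T-\chi(G)$ if no edge
of $G$ enters a source or leaves a sink. In general $\kappa$ is not an
integer. For $\lambda=\delta_0+\delta_1-2\delta_2$ on the line,
(\ref{kappa}) gives $\kappa=1+(2^{1/q}-1)^p$, which is $4-2\sqrt2$ when $q=2$.
\end{remark}

\begin{remark}
The order $n^{-2}$ is sharp, and in general the expansion has no next
coefficient. Let $\lambda=2\delta_0-\delta_{-1}-\delta_1$ on the line, so
that $\hW=\kappa=2$. By Lemma~\ref{routes} below, $\oW_n^q$ is the minimum of
$i^{1-q}+j^{1-q}$ over positive integers with $i+j=n+2$. So
$(n+2)^{1/p}\,\oW_n-2$ vanishes for even $n$ and is asymptotic to
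$(q-1)n^{-2}$ for odd $n$.
\end{remark}

For diffuse data the convergence is slower. Let $S\subset\R^k$ be a compact
\emph{Ahlfors $s$-regular} set. This means that $S$ carries a measure
$\omega$ such that $\omega(B(x,r))/r^s$ lies between two positive constants
for $x\in S$ and $0<r\le1$. Balls, compact smooth submanifolds and the usual
self-similar sets are examples. Put
\[ \Delta_n:=\hW-n^{1/p}\,\oW_n,\qquad \sigma:=1-\frac{sq}{s+q}. \]

\begin{theorem}\label{th3}
Let $1<s<p$, so that $0<\sigma<1$. Let $\lambda^\pm$ be mutually singular and
supported in $S$. Then $\hW<\infty$, and the following alternative holds.
\begin{description}
\item{(a)} If $\lambda$ is not singular with respect to $\omega$, there are
$c,C>0$ such that
\[ c\,n^{-\sigma}\le\Delta_n\le C\,n^{-\sigma}\qquad\text{for all }n\ge1. \]
\item{(b)} If $\lambda$ is singular with respect to $\omega$, then
$\Delta_n=o(n^{-\sigma})$.
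\end{description}
\end{theorem}

For example, in the plane with $1<q<2$, the error has the exact order
$n^{-(2-q)/(2+q)}$ for every compactly supported $\lambda$ with a nonzero
absolutely continuous part. We do not know whether $n^\sigma\Delta_n$
converges in case (a).

\begin{remark}
Neither restriction on $s$ can be dropped. If $s=k\ge p$, the cost between a
Dirac mass and the uniform measure on a cube is infinite [BCM]. For $s=k=1$
and $q=2$ we have $\sigma=1/3$, but $\Delta_n=O(1/n)$ for
$\lambda^+=\delta_0+1_{[0,1]}dx$ and $\lambda^-=2\delta_2$. To see this, put
$m(x)=\lambda^+([0,x])\ge1$. The atoms of $\mu$ cut $[0,2]$ into at most
$n+1$ intervals $I=[a_I,b_I]$, and a mass $m(a_I)$ has to jump over $I$. For
an optimal $\mu$ we get $\oW_n^2\ge\sum m(a_I)|I|^2$, and hence
\[ \sqrt{n+1}\;\oW_n\ge\sum\sqrt{m(a_I)}\,|I|
   \ge\int_0^2\!\sqrt{m}\,dx-\sum|I|^2\ge\hW-\oW_n^2 . \]
Finally, $\oW_n^2=O(1/n)$ by (\ref{univ}).
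\end{remark}

\section{Auxiliary results}
We write $E_n:=\oW_n^q$. We shall use the standard decomposition of a flow on
a finite graph into directed paths and cycles, as well as the following
standard fact.

\begin{lemma}\label{forest}
Consider a finite directed graph with fluxes $m_e\ge0$, and continuous,
concave, nondecreasing functions $H_e$ on $[0,\infty)$. The fluxes can be
changed, keeping the divergence and without increasing $\sum H_e(m_e)$, so
that the edges of positive flux form a forest.
\end{lemma}
\begin{proof}
Go around a cycle of edges of positive flux, adding $t$ on the forward edges
and $-t$ on the backward ones. If both kinds occur, the admissible $t$ form a
compact interval, and the cost, being concave, is minimal at an endpoint. If
only one kind occurs, decrease the fluxes until one vanishes. In both cases
an edge disappears, and we repeat.
\end{proof}

In a forest, the flux of an edge is the absolute value of the total
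divergence on one side of it. A \emph{type} is a forest network whose free
vertices have degree at least three, considered without the positions of the
free vertices. For given $\nu$ there are finitely many types. For each type
$\Gamma$ the cost is a convex, coercive function of these positions, and we
denote its minimum by $L_\Gamma$. Lemma~\ref{forest} and the triangle
inequality give $\hW(\nu)=\min_\Gamma L_\Gamma$. Contracting the edges of
length zero, we see that optimal forests exist.

Next we describe $E_n$ in terms of single particles. A \emph{route} through a
finite set $Z$ of \emph{relays} is a sequence $(x,z_1,\dots,z_l,y)$ with
$l\ge0$ and $z_i\in Z$. Consecutive points form a \emph{hop}. The
\emph{energy} of the route is the sum of the $q$-th powers of the lengths of
its hops. A \emph{routing} is a measure on routes, with $l$ bounded, under
which $x$ has distribution $\lambda^+$ and $y$ has distribution $\lambda^-$.

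\begin{lemma}\label{routes}
$E_n$ is the minimum of the total energy over the routings with at most $n$
relays. It is lower semicontinuous under narrow convergence of $\lambda^\pm$.
\end{lemma}
\begin{proof}
Given a routing, let $\mu$ be the integral of $\sum_i\delta_{z_i}$. The hops
then form a coupling of $\mu+\lambda^+$ and $\mu+\lambda^-$ whose cost is the
total energy.

Conversely, take such a coupling, with $\mu$ supported on $Z$. Using the
densities of the summands in its marginals, split it into four parts, which
lead from $\lambda^+$ or $\mu$ to $\lambda^-$ or $\mu$. Let $a$ be the second
marginal of the part from $\lambda^+$ to $\mu$, and $b$ the first marginal of
the part from $\mu$ to $\lambda^-$. The part from $\mu$ to $\mu$ is a flow on
$Z$ with divergence $a-b$. After cycles are discarded, it decomposes into
simple paths, possibly constant, with initial distribution $a$ and final
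distribution $b$. Gluing the parts gives a routing of no larger energy.

Thus $E_n=\inf\int c_Z\,d\pi$, where $\#Z\le n$, $\pi$ couples $\lambda^\pm$,
and $c_Z(x,y)$ is the least energy of a route from $x$ to $y$ through $Z$.
Let $\lambda_i^\pm\to\lambda^\pm$, and let $(Z_i,\pi_i)$ be admissible for
$\lambda_i^\pm$. Along a subsequence, $\pi_i$ converges narrowly to a coupling
$\pi$ of $\lambda^\pm$, and each relay converges or tends to infinity. Let $Z$
be the set of finite limits. Then $c_{Z_i}\to c_Z$ locally uniformly, so
$\int c_Z\,d\pi\le\liminf\int c_{Z_i}d\pi_i$. This gives the semicontinuity
and, for constant $\lambda_i^\pm$, the existence of a minimizer.
\end{proof}

\begin{definition}\label{relay}
Let $\nu^\pm$ be finitely supported positive measures of equal mass. A
\emph{relay graph} has a vertex for each atom of $\nu^+$, which emits the mass
of that atom and has no incoming edge; a vertex for each atom of $\nu^-$,
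which absorbs its mass and has no outgoing edge; and at most $n$ relays, of
divergence zero. Its energy is $\sum m_e|e|^q$. A relay forest is
\emph{reduced} by deleting the isolated relays and replacing each maximal
chain through relays of degree two by one segment.
\end{definition}

The next lemma is the H\"older argument of [W1], with the exact count of the
edges of a forest.

\begin{lemma}\label{holder}
$E_n(\nu^+,\nu^-)$ is the least energy of a relay graph, and it is attained
by a forest $F$. If $\nu^\pm$ have $T$ atoms altogether, then
\[ \hW(\nu^+-\nu^-)\le L(F)\le(n+T-1)^{1/p}\,\oW_n(\nu^+,\nu^-). \]
\end{lemma}
\begin{proof}
Adding up the hops of a routing gives a relay graph, and path decomposition
gives the converse. Lemma~\ref{forest} with $H_e(m)=m|e|^q$ yields an optimal
$F$ which is a forest. It has at most $n+T-1$ edges, and H\"older's
inequality applies.
\end{proof}

We now explain how relays will be placed on an optimal forest $G$ for
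$\nu^+-\nu^-$. We regard $G$ as an abstract metric graph, with arc length
$d\ell$ and flux function $m$. Decompose the flow into finitely many directed
paths $\gamma$ with weights $P(\gamma)$. We add constant paths for the common
part of $\nu^\pm$, so that the initial and final distributions are $\nu^+$ and
$\nu^-$. A finite set $Z\subset G$ cuts the paths into arcs. Replacing each
arc by a hop gives a routing with at most $\#Z$ relays.

Since $G$ has no cycle, there is a continuous \emph{clock} $t:G\to\R$ with
$dt=m^{1/q}d\ell$ along each oriented edge. The \emph{duration} of a part of
$G$ is the integral of $dt$ over it, so $G$ has duration $L(G)$. We shall use
equally spaced levels of the clock, with a random shift. A common time for all
paths is familiar from the synchronized traffic plans of [BF], and averaging
over the shifts of a grid is a standard device [HM].

\begin{lemma}\label{clock}
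Let $F$ be a union of edges of a subdivision of $G$, and let $Z$ contain all
points where $F$ meets the other edges. Call the total energy of the hops
coming from arcs in $F$ the energy on $F$.
\begin{description}
\item{(i)} If $\tau(I)$ is the duration of an arc $I$, the energy on $F$ is at
most
\begin{equation}\label{arcs}
\sum_\gamma P(\gamma)\sum_{I\subset\gamma\cap F}\tau(I)^{q-1}\int_I\frac{dt}m,
\qquad\text{and}\qquad
\sum_\gamma P(\gamma)\int_{\gamma\cap F}\frac{dt}m=L(F).
\end{equation}
\item{(ii)} For $h>0$, the cardinality of $F\cap\{t\in u+h\Z\}$ has mean
$L(F)/h$ over $u\in[0,h)$.
\item{(iii)} For each integer $N\ge0$ and each $\varepsilon>0$, one can add at
most $N$ points of $F$ to $Z$ so that the energy on $F$ is at most
$L(F)^q(N+1)^{1-q}+\varepsilon$.
\end{description}
\end{lemma}
\begin{proof}
The hop coming from $I$ has length at most $\int_Im^{-1/q}dt$, so the bound in
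(i) is H\"older's inequality. The identity holds because the paths through an
edge $e$ have total weight $m_e$. Part (ii) holds for each edge separately.
For (iii), take $h>L(F)/(N+1)$. By (ii), some $u$ gives at most $N$ level
points. After these are added, all arcs in $F$ have duration at most $h$, so
the energy is at most $h^{q-1}L(F)$. Now take $h$ close to $L(F)/(N+1)$.
\end{proof}

The last two lemmas are needed only for Theorem~\ref{th3}. Let $1<s<p$ and
\[ \beta:=1-s/p\in(0,1). \]
Call a subset of $[0,1)^k$ \emph{$A$-sparse} if, for each $j\ge0$, it meets at
most $A2^{js}$ half-open dyadic cubes of side $2^{-j}$. For a signed measure
$\zeta$, let $[\zeta]_j$ be obtained by moving the mass of each such cube to
its center. In these two lemmas $C$ depends only on $k,q,s,A$. The first is
the dyadic estimate of Xia [X].

\begin{lemma}\label{dyadic}
Let $\zeta$ have total variation at most $w$ and be concentrated on an
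$A$-sparse set. Then $\hW([\zeta]_i-[\zeta]_j)\le Cw^{1/q}2^{-j\beta}$ for
$i\ge j$. If $\zeta$ is finitely supported, the same bound holds for
$\hW(\zeta-[\zeta]_j)$.
\end{lemma}
\begin{proof}
Join the center of each cube $Q$ of side $2^{-l}$ to the center of its parent,
with signed flux $\zeta(Q)$. This costs at most
\[ C2^{-l}\sum_Q|\zeta(Q)|^{1/q}\le C2^{-l}(A2^{ls})^{1/p}w^{1/q}. \]
Sum over $j<l\le i$. For finitely supported $\zeta$ we also have
$\hW(\zeta-[\zeta]_i)\to0$.
\end{proof}

The second lemma says that an optimal forest has no more branches of a given
size than the dyadic tree. For a single source, estimates on the number of
branches were obtained by Brancolini and Solimini [BS]. Here the sources are
arbitrary, and the proof is by rounding the fluxes.

\begin{lemma}\label{thin}
Let $\nu$ be finitely supported on an $A$-sparse set, with total mass zero and
total variation at most $2$. Every optimal forest $G$ for $\nu$ satisfies
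\[ \int_G\min(m,M)\,d\ell\le CM^{1/s}\qquad\text{for all }M>0. \]
\end{lemma}
\begin{proof}
Let $0<M\le2$, and choose $j\ge0$ with $2^{-j}\le M^{1/s}\le2^{1-j}$. The
dyadic edges of the previous proof, with $\zeta=\nu$ and $1\le l\le j$, carry
a flow of divergence $[\nu]_j$. Round each signed flux toward zero to a
multiple of $M$, and let $\eta$ be the divergence of the rounded flow. All
masses of $\eta$ belong to $M\Z$. Since $s>1$,
\[ \hW([\nu]_j-\eta)\le CM^{1/q}\sum_{l\le j}2^{l(s-1)}
   \le CM^{1/q-1+1/s}=CM^{\beta/s}. \]
By Lemma~\ref{dyadic} it follows that $\hW(\nu-\eta)\le CM^{\beta/s}$.

Let $H(m):=\min(m^{1/q},M^{-1/p}m)$. Superpose $G$ and an optimal network for
$\eta-\nu$, identify coinciding vertices, and apply Lemma~\ref{forest} with
$H_e=|e|H$. We get a forest network for $\eta$. Its fluxes are positive
multiples of $M$, and for these $H(m)=m^{1/q}$. Therefore
\[ \hW(\eta)\le\int_GH(m)\,d\ell+\hW(\eta-\nu). \]
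On the other hand $L(G)\le\hW(\eta)+\hW(\nu-\eta)$, so
\[ \int_G\bigl(m^{1/q}-H(m)\bigr)d\ell\le2\hW(\nu-\eta)\le CM^{\beta/s}. \]
The integrand is nonnegative, and it is at least $(1-2^{-1/p})m^{1/q}$ where
$m\le M/2$. Using $2M$ in place of $M$, we obtain
\[ \operatorname{length}\{M/2<m\le M\}\le CM^{1/s-1} \]
for $M\le1$. No flux exceeds $1$, so this holds for all $M>0$. Consequently
\[ \int_G\min(m,M)\,d\ell\le CM^{1/s}\sum_{i\in\Z}\min(2^i,1)\,2^{i(1/s-1)}, \]
and the series converges because $s>1$.
\end{proof}

\section{Proof of Theorems~\ref{th1}, \ref{th2} and \ref{th3}}

\begin{proof}[Proof of Theorem~\ref{th1}]
For finitely supported $\nu^\pm$, Lemma~\ref{clock}(iii) with $F=G$ gives
\[ (n+1)^{1/p}\,\oW_n(\nu^+,\nu^-)\le\hW(\nu^+-\nu^-). \]
Now (\ref{univ}) follows from the semicontinuity in Lemma~\ref{routes}.

For the limit, it remains to show that $\liminf n^{1/p}\,\oW_n\ge\hW$. We may
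pass to a subsequence along which $n^{1/p}\,\oW_n$ has a finite limit. Then
$E_n\to0$. Take an optimal routing for each $n$. Let $a_n$ and $b_n$ be the
distributions of the first and last relay, over the routes which use a relay.
Choose a finitely supported positive measure $\eta_n$ which has the same mass
as the initial distribution of the other routes, and lies within $1/n$ of it
in the bounded Lipschitz distance. The first and last hops have energy at most
$E_n$, so
\[ a_n+\eta_n\to\lambda^+,\qquad b_n+\eta_n\to\lambda^-\qquad\text{narrowly.} \]
The hops between relays form a flow on at most $n$ points, with divergence
$a_n-b_n$ and energy at most $E_n$. By Lemma~\ref{forest} we may assume that
it has fewer than $n$ edges. H\"older's inequality gives
$\hW(a_n-b_n)\le n^{1/p}\,\oW_n$, and Definition~\ref{net}(4) gives the claim.

Finally, if $\lambda^\pm$ are finitely supported, then $\hW\le\hW(\lambda)$ by
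definition, while Lemma~\ref{holder} gives
$\hW(\lambda)\le(n+T-1)^{1/p}\,\oW_n\to\hW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2} and Corollary~\ref{select}]
\emph{Step 1: the upper bound.} We show that each optimal forest $G$ satisfies
\begin{equation}\label{up}
(n+\kappa(G))^{1/p}\,\oW_n\le\hW+O(n^{-2}).
\end{equation}
Choose a minimizing partition in (\ref{kappa}) at each terminal. Let $J$ be
the total number of blocks and $D:=\sum_B\rho(B)^p$, so that
$\kappa(G)=T-\chi(G)-J+D$. Put $h:=\hW/(n+\kappa(G))$.

For each block $B$ at a terminal $x$, detach the edges of $B$ from $x$ and
attach them to a new vertex at $x+hv_B$, where
\[ v_B:=\frac{\rho(B)^{p-1}}{f(B)^{1/q}}\,\frac{R(B)}{|R(B)|}
   \qquad(v_B:=0\text{ if }R(B)=0). \]
Join $x$ to this vertex by an edge of flux $f(B)$, directed away from $x$ if
$x$ is a source and toward $x$ if it is a sink. The result is a forest network
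with $\chi(G)$ components, in which no edge enters a source or leaves a sink.
Since $(p-1)q=p$, the $J$ new edges have total energy $h^qD$.

Let $\ell_e$ be $m_e^{1/q}$ times the new length of an old edge $e$, and put
$n':=n+T-\chi(G)-J=n+\kappa(G)-D$. The old edges have positive length, so
\[ L':=\sum_e\ell_e=\hW-h\sum_B\langle R(B),v_B\rangle+O(h^2)
   =\hW-hD+O(h^2)=hn'+O(h^2). \]
Let $\bar n_e:=n'\ell_e/L'$, which is of order $n$. Choose integers
$n_e=\bar n_e+\delta_e$ with $|\delta_e|\le1$ and $\sum\delta_e=0$, and divide
$e$ into $n_e$ equal hops. The forest now has $n+T-\chi(G)$ edges, hence $n+T$
vertices. So it is a relay graph with $n$ relays. The energy of the divided
edges is
\[ \sum_e\ell_e^qn_e^{1-q}
 =\Bigl(\frac{L'}{n'}\Bigr)^q\sum_e\bar n_e
   \Bigl(1+\frac{\delta_e}{\bar n_e}\Bigr)^{1-q}
 =h^qn'\bigl(1+O(n^{-2})\bigr), \]
because the terms linear in $\delta_e$ cancel. Altogether
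$E_n\le h^q(n+\kappa(G))(1+O(n^{-2}))$, which is (\ref{up}).

\medskip\noindent
\emph{Step 2: the lower bound.} Let $F_n$ be an optimal relay forest, $G_n$
its reduction and $\Gamma$ the type of $G_n$. By Lemma~\ref{holder} and
(\ref{univ}),
\begin{equation}\label{types}
\hW\le L_\Gamma\le L(G_n)\le\Bigl(\frac{n+T-1}{n+1}\Bigr)^{1/p}\hW .
\end{equation}
There are finitely many types, so $L_\Gamma=\hW$ for all large $n$. Choose
\emph{any} placement of the free vertices of $\Gamma$ with cost $\hW$. Call an
edge \emph{degenerate} if it has length zero in this placement. Contracting
the degenerate edges gives an optimal forest $G$ with $\chi(G)=\chi(\Gamma)$.
We claim that
\begin{equation}\label{low}
\hW\le(n+\kappa(G))^{1/p}\,\oW_n .
\end{equation}

We use the balance of forces at the free vertices (compare [G]). At the chosen
placement, zero belongs to the subdifferential of the convex function
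$\sum m_e^{1/q}|\vec e\,|$. Hence there are vectors $R_e$ such that
\begin{itemize}
\item $\rho_e:=|R_e|/m_e^{1/q}\le1$ for every edge;
\item $R_e=m_e^{1/q}\vec e/|e|$, in the chosen placement, if $e$ is not
degenerate;
\item $\sum_e\langle R_e,\vec e\,\rangle$ does not depend on the positions of
the free vertices.
\end{itemize}
The last sum equals $\hW$ at the chosen placement. We evaluate it at the
placement of $G_n$. An edge $e$ of $G_n$ is the vector sum of $n_e\ge1$ edges
of $F_n$, each of flux $m_e$, and $\sum n_e\le n+T-\chi(G)$. H\"older's
inequality over the edges of $F_n$ gives
\begin{equation}\label{cal}
\hW\le\Bigl(\sum_en_e\rho_e^p\Bigr)^{1/p}\oW_n
\le\Bigl(n+T-\chi(G)-\sum_e(1-\rho_e^p)\Bigr)^{1/p}\oW_n .
\end{equation}

Fix a terminal $x$. To each edge $e$ of $\Gamma$ at $x$ we assign a set $B_e$
of edges of $G$ at $x$. If $e$ is not degenerate, put $B_e=\{e\}$. Otherwise
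let $V_e$ be the set of vertices which are joined to the other end of $e$ by
degenerate edges different from $e$, including that end itself. These vertices
are free, since the terminals are distinct points. Let $B_e$ be the set of
nondegenerate edges with an end in $V_e$.

Recall that $e$ leaves $x$ if $x$ is a source and enters $x$ if it is a sink.
In both cases above we have
\[ f(B_e)=m_e>0,\qquad R(B_e)=\pm R_e . \]
For degenerate $e$, the first identity follows by summing the divergence over
$V_e$. The second follows by translating all of $V_e$ in the constant sum
$\sum\langle R_{e'},\vec e\,'\rangle$. Thus the sets $B_e$ form an admissible
partition at $x$, with $\rho(B_e)=\rho_e$.

An edge between two terminals is not degenerate, and so has $\rho_e=1$. Hence
no positive term is counted twice when we sum over $x$, and
\[ \sum_e(1-\rho_e^p)\ \ge\ \sum_x\min_{\mathcal P_x}
   \sum_{B\in\mathcal P_x}\bigl(1-\rho(B)^p\bigr). \]
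Together with (\ref{cal}), this proves (\ref{low}).

\medskip\noindent
\emph{Step 3: conclusion.} Fix one minimizing placement for each type with
$L_\Gamma=\hW$. Among the finitely many resulting optimal forests, let $G^*$
have the largest $\kappa(G^*)$. Then (\ref{low}) holds with $G^*$ for all
large $n$. Comparison with (\ref{up}) shows that $\kappa(G)\le\kappa(G^*)$ for
every optimal forest $G$. So $\kappa=\kappa(G^*)$, and (\ref{second}) follows.
Comparison with Theorem~\ref{th1} gives $1\le\kappa\le T-1$.

By (\ref{types}) and coercivity, every subsequence of $(G_n)$ has a further
subsequence of fixed type whose vertices converge, and the limit is a
minimizing placement. Use this placement in Step 2. Then (\ref{low}) holds for
infinitely many $n$, with $G$ the contracted limit. By (\ref{second}), this
forces $\kappa(G)=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
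By scaling and translation, we assume that $\lambda^\pm$ are probability
measures and $S\subset[1/4,3/4]^k$. Constants may depend on
$k,q,s,\omega,\lambda$. Write $K^r$ for the closed $r$-neighborhood of a set
$K$. By regularity, a set $K\subset S$ meets at most
\begin{equation}\label{count}
C\,d^{-s}\,\omega(K^d)
\end{equation}
dyadic cubes of side $d\le1$. In particular $S$ is $A$-sparse for some $A$,
and Lemma~\ref{dyadic} gives $\hW<\infty$. By (\ref{univ}) with $n=0$ we have
$\hW>0$, and then $\Delta_n>0$ for each $n$. It is therefore enough to
consider large $n$. We shall use the relations
\begin{equation}\label{scale}
r^\beta\asymp\frac{r^{-s}}n\asymp n^{q-1}r^q\asymp n^{-\sigma}
\qquad\text{whenever}\quad r\asymp n^{-q/(s+q)} .
\end{equation}

\noindent
\emph{Step 1: discretization.} Let $S=S_1\cup S_2$ be a Borel partition and let
$d_1,d_2$ be small dyadic lengths. For $a=1,2$, put $w_a:=|\lambda|(S_a)$ and
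let $N_a$ be the number of dyadic cubes of side $d_a$ which meet $S_a$.

Take an optimal routing for $E_n$. Consider a route with first point
$x\in S_a$ and second point $z$. Move $x$ toward $z$ by the distance
$\min(\sqrt k\,d_a,|z-x|)$, and then to the center $x'$ of the dyadic cube of
side $d_a$ which contains the new point. We have
\[ |x'-x|\le2\sqrt k\,d_a,\qquad |x'-z|\le\max\bigl(|x-z|,\sqrt k\,d_a\bigr). \]
The preliminary move toward $z$ ensures that long hops do not become longer.
Next treat the last point of each route in the same way, moving it toward its
predecessor. We obtain a routing between measures $\nu^\pm$ with at most
$C(N_1+N_2)$ atoms, and
\begin{equation}\label{snap1}
E_n(\nu^+,\nu^-)\le E_n+C\sum_aw_ad_a^q .
\end{equation}
Write $d_a=2^{-j_a}$ and $\nu=\nu^+-\nu^-$. The part of $\nu^\pm$ which comes
from $S_a$ is joined to $[\lambda^\pm|_{S_a}]_{j_a}$ by at most $Cd_a^{-s}$
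segments, of length at most $Cd_a$ and total flux at most $w_a$. These cost at
most $Cw_a^{1/q}d_a^\beta$. Since $[\lambda^\pm]_j\to\lambda^\pm$,
Lemma~\ref{dyadic} gives
\begin{equation}\label{snap2}
\hW\le\liminf_{j\to\infty}\hW([\lambda]_j)
\le\hW(\nu)+C\sum_aw_a^{1/q}d_a^\beta .
\end{equation}
Combine (\ref{snap1}), (\ref{snap2}) and Lemma~\ref{holder}, and recall that
$n^{q-1}E_n\to\hW^q\in(0,\infty)$. For large $n$, and provided that
$N_1,N_2\le n$, we get
\begin{equation}\label{master}
\Delta_n\le C\sum_{a=1,2}\Bigl(\frac{N_a}n+n^{q-1}w_ad_a^q
+w_a^{1/q}d_a^\beta\Bigr).
\end{equation}

\noindent
\emph{Step 2: the upper bounds.} Choose a dyadic $d\asymp n^{-q/(s+q)}$. With
$S_1=S$ and $d_1=d$, (\ref{master}) and (\ref{scale}) give
$\Delta_n\le Cn^{-\sigma}$.

Suppose now that $\lambda$ is singular with respect to $\omega$. Fix a small
dyadic $\delta$, and choose a compact $S_1\subset S$ with $\omega(S_1)=0$ and
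$w_2\le\delta^{2q}$. Take $d_1=\delta d$ and $d_2=d/\delta$. By (\ref{count}),
$N_1=o(d^{-s})$ and $N_2\le C\delta^sd^{-s}$. Hence
\[ \limsup_{n\to\infty}n^\sigma\Delta_n
   \le C\bigl(\delta^s+\delta^q+\delta^\beta+\delta^{2-\beta}\bigr). \]
Letting $\delta\to0$ proves (b). It remains to prove the lower bound in (a).

\medskip\noindent
\emph{Step 3: reduction to finite forests.} Let $\nu_i^\pm$ be the measures of
Step 1, formed with $i$ relays, $S_1=S$ and $d_1\asymp i^{-q/(s+q)}$. They are
coupled to $\lambda^\pm$ with displacements at most $\varepsilon_i\to0$. For
large $i$ their supports lie in $A$-sparse sets, with $A$ independent of $i$.
Indeed, they consist of at most $Cd_1^{-s}$ points within $Cd_1$ of $S$. By
(\ref{snap1}), (\ref{snap2}) and Lemma~\ref{holder},
$\hW(\nu_i^+-\nu_i^-)\to\hW$.

Write $L:=\hW(\nu_i^+-\nu_i^-)$. We shall find $c>0$ such that, for each large
$n$ and all $i\ge i_0(n)$,
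\begin{equation}\label{goal}
n^{q-1}E_n(\nu_i^+,\nu_i^-)\le L^q-c\,n^{-\sigma}.
\end{equation}
By Lemma~\ref{routes}, letting $i\to\infty$ then gives
$n^{q-1}E_n\le\hW^q-cn^{-\sigma}$, as required. All constants below are
independent of $n$ and $i$.

Let $G$ be an optimal forest for $\nu_i^+-\nu_i^-$, with its paths and its
clock. Define $h,r,M$ by
\[ h:=L/n,\qquad M=\Lambda r^s,\qquad M^{1/q}r=h/4, \]
where the large constant $\Lambda$ is fixed in Step 4. Then
$r\asymp n^{-q/(s+q)}$. We take $i$ so large that $\varepsilon_i\le r$.

\medskip\noindent
\emph{Step 4: many paths begin with a thin arc.} Exchanging $\lambda^\pm$ if
necessary, we find a measure $\lambda'$ of mass $b>0$ with
$\lambda'\le\lambda^+$ and $\lambda'\le\omega$. Since $\lambda^\pm$ are
mutually singular, we may assume that $\lambda'$ is carried by a compact set
$K$ with $\lambda^-(K)=0$. The coupling of Step 3 carries $\lambda'$ to a
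measure $\nu'\le\nu_i^+$ on $K^r$, which gives mass at most $Cr^s$ to each
closed ball of radius $3r$. Let $P'\le P$ be path weights with initial
distribution $\nu'$.

A path of $P'$ of length less than $r$ ends in $K^{2r}$. Such paths have
weight at most $\lambda^-(K^{3r})$, which is at most $b/4$ for large $n$.

Let $Y\subset\R^k$ be the union of the edges of flux greater than $M$. Let
$Y'$ be a maximal subset of $Y$ with mutual distances at least $2r$. The open
balls $B(y,r)$, $y\in Y'$, are disjoint. At most $2/M$ of them have
$\nu_i^+$-mass at least $M/2$. For each of the others, paths of $P$-weight at
least $M/2$ start outside the ball and pass through its center. Reduce their
total weight to exactly $M/2$. Their flux is then at most $\min(m,M)$, and
each has length at least $r$ inside the ball. So this ball contributes at
least $rM/2$ to $\int_G\min(m,M)\,d\ell$. By Lemma~\ref{thin},
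\[ \#Y'\le C\bigl(M^{-1}+M^{1/s-1}r^{-1}\bigr). \]
The balls of radius $3r$ around $Y'$ cover $Y^r$, so
\[ \nu'(Y^r)\le Cr^s\,\#Y'\le C\bigl(\Lambda^{-1}+\Lambda^{1/s-1}\bigr), \]
with $C$ independent of $\Lambda$. As $s>1$, we can fix $\Lambda$ so that this
is at most $b/4$.

Thus paths of $P'$-weight at least $b/2$ have an initial arc $I_\gamma$ of
length $r$ on which $m\le M$. For these \emph{good} paths,
\begin{equation}\label{good}
\tau(I_\gamma)\le M^{1/q}r=\frac h4,\qquad
\int_{I_\gamma}\frac{dt}m\ge M^{-1/p}r\asymp n^{-\sigma}.
\end{equation}

\noindent
\emph{Step 5: placing the relays.} A random shift of the levels will save
energy on the arcs $I_\gamma$, but it may use too many relays. We therefore
apply it to a part of $G$ and correct the count on the rest.

After subdividing an edge, we can split the edges of $G$ into two forests
$G',G''$ with at most one common point and with durations $L',L''\ge L/3$. To
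see this, join the components of $G$ into a tree by auxiliary edges of
duration zero. Take a median of this tree, that is, a point at which every
branch has duration at most $L/2$. If a branch has duration at least $L/3$,
take it as one part. Otherwise collect branches until their total duration
first reaches $L/3$.

Let $v$ be the common point of $G'$ and $G''$, or any point of $G$ if there is
none. The paths starting within $r$ of $v$ have $P'$-weight at most
$Cr^s\le b/4$. Exchanging $G'$ and $G''$ if necessary, we obtain a family
$\mathcal G$ of good paths, of $P'$-weight at least $b/8$, with
$I_\gamma\subset G'\setminus\{v\}$.

For $u\in[0,h)$, place relays at $v$ and at the $N(u)$ points of
$G'\cap\{t\in u+h\Z\}$. Let $w(u)$ be the $P'$-weight of the paths in
$\mathcal G$ whose starting time $t_0$ satisfies $u-t_0\in(h/4,h/2)+h\Z$. Then
$0\le w(u)\le1$, and the mean of $w$ is at least $b/32$. By (\ref{good}), the
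first arc of such a path contains $I_\gamma$. It also lies in $G'$ and has
duration at most $h/2$. All other arcs in $G'$ have duration at most $h$. So
(\ref{arcs}) and (\ref{good}) show that the energy on $G'$ is at most
\begin{equation}\label{one}
h^{q-1}\bigl(L'-g(u)\bigr),\qquad g(u):=(1-2^{1-q})\,M^{-1/p}r\,w(u).
\end{equation}
Here $0\le g\le Cn^{-\sigma}$, and the mean $\bar g$ of $g$ is at least
$cn^{-\sigma}$.

By Lemma~\ref{clock}(ii), $hN(u)-L'$ has mean zero. Hence we can fix $u$ with
\[ hN(u)-L'\le\xi:=\frac{g(u)-\bar g}{q-1}. \]
We have $|\xi|\le Cn^{-\sigma}$, and $n-N(u)\ge(L''-\xi)/h\ge1$ for large $n$.
Place the remaining $n-1-N(u)$ relays on $G''$ by Lemma~\ref{clock}(iii). Up
to an arbitrarily small error, the energy on $G''$ is at most
\begin{equation}\label{two}
h^{q-1}\frac{(L'')^q}{(L''-\xi)^{q-1}}
\le h^{q-1}\bigl(L''+(q-1)\xi+C\xi^2\bigr).
\end{equation}
When we add (\ref{one}) and (\ref{two}), the terms $g(u)$ cancel, and
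\[ E_n(\nu_i^+,\nu_i^-)\le h^{q-1}\bigl(L-\bar g+Cn^{-2\sigma}\bigr). \]
Since $h=L/n$ and $\bar g\ge cn^{-\sigma}$, this proves (\ref{goal}).
\end{proof}

\begin{center}{\bf References}\end{center}
\begin{description}
\item{[BBS]} L. Brasco, G. Buttazzo and F. Santambrogio, {\it A
Benamou--Brenier approach to branched transport}, arXiv:1004.3358
\item{[BCM]} M. Bernot, V. Caselles and J.-M. Morel, {\it Optimal
Transportation Networks}, Lecture Notes in Math. {\bf 1955}, Springer, 2009
\item{[BF]} M. Bernot and A. Figalli, {\it Synchronized traffic plans and
stability of optima}, ESAIM Control Optim. Calc. Var. {\bf 14}, 864--878, 2008
\item{[BRT]} M. Brazil, C. J. Ras and D. A. Thomas, {\it A flow-dependent
quadratic Steiner tree problem in the Euclidean plane}, arXiv:1111.2109
\item{[BS]} A. Brancolini and S. Solimini, {\it Fractal regularity results on
optimal irrigation patterns}, J. Math. Pures Appl. {\bf 102}, 854--890, 2014
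\item{[G]} E. N. Gilbert, {\it Minimum cost communication networks}, Bell
System Tech. J. {\bf 46}, 2209--2227, 1967
\item{[HM]} D. S. Hochbaum and W. Maass, {\it Approximation schemes for
covering and packing problems in image processing and VLSI}, J. ACM {\bf 32},
130--136, 1985
\item{[PP]} P. Pegon and M. Petrache, {\it Optimal quantization with branched
optimal transport distances}, arXiv:2309.08677
\item{[W1]} G. Wolansky, {\it Limit theorems for optimal mass transportation
and applications to networks} (also titled {\it Optimal networks by mass
transportation via points allocation}), arXiv:0908.0266
\item{[W2]} G. Wolansky, {\it Limit theorems for optimal mass transportation},
arXiv:0903.0145
\item{[W3]} G. Wolansky, {\it Semi-discrete approximation of optimal mass
transport}, arXiv:1502.04309
\item{[X]} Q. Xia, {\it Optimal paths related to transport problems}, Commun.
Contemp. Math. {\bf 5}, 251--279, 2003
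\end{description}
\end{document}
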